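# A short proof of the oracle property for Tobit subgroup analysis, with the exact separation margin

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang, Wang and Zhang (2024) state that the oracle estimator is, with probability tending to one, a local minimizer of the Tobit loss with concave sparsity and fusion penalties. We give a short, self-contained proof in which one tangent-plane inequality handles both penalties. The setting is theirs: a fixed design, Gaussian errors, information bounded below, tuning parameters of larger order than $(\log n)^{-1/2}$, and their minimum signal conditions. The printed statement needs one correction. The smallest gap between group intercepts must exceed the point where the fusion penalty becomes flat by a margin of larger order than $n^{-1/2}$. We show that this margin is necessary and sufficient, so the proof covers every case in which the statement is true.

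**KEYWORDS** Censored regression; pairwise fusion; concave penalty; oracle property; convexity

## 1. Introduction

Regression data often come from several subpopulations whose membership is not recorded. Ma and Huang (2017) recovered such groups by giving each subject its own intercept and applying a concave penalty, such as SCAD (Fan & Li, 2001) or MCP (Zhang, 2010), to all differences of intercepts. For left-censored responses, Jacobson and Zou (2023) studied variable selection in the Tobit model, using the convex parameterization of Olsen (1978). Zhang et al. (2024) combined the two methods. Their main result, Theorem 4.2, says that the estimator which knows the true groups and covariates is a local minimizer of the penalized loss with probability tending to one.

Their proof follows the two-step scheme of Ke et al. (2015) and Ma and Huang (2017), which remains in use for censored data (Xu et al., 2026). One step compares a parameter with its groupwise average, and the other compares that average with the oracle estimator. This requires two nested neighbourhoods, a mean-value expansion of the loss and both penalties, a symmetrization over pairs, and gradient bounds that are uniform on a neighbourhood. Jeon et al. (2017) obtained a related oracle property for fused coefficients in generalized linear models.

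For sparsity alone, it is known that the gradient need only be checked at the oracle estimator (Fan & Lv, 2011; Fan et al., 2014, Theorem 2). Jacobson and Zou (2023) carried out this check for the Tobit model without subgroups, under bounds on the $\ell_\infty$ norms of Hessian blocks. Their results allow smaller tuning parameters and more active covariates than are considered here.

This paper extends the one-point check to the problem of Zhang et al. (2024) and proves everything that it needs. Three observations keep the proof short.

1. Within each group, we keep only the penalty terms that join a subject to one reference subject. Fusion then becomes sparsity, and a single inequality treats both penalties.
2. The hypotheses already force the true parameter to be bounded and the number of active covariates to be $o(\log n)$. Chebyshev's inequality is then enough to locate the oracle estimator, even if its dimension grows.
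3. The Tobit residual is a conditional expectation of the Gaussian error. Jensen's inequality therefore bounds all inactive scores at once, with no splitting into censored and uncensored blocks.

Several of the tools are borrowed. Turning fusion along a tree into sparsity appears in Li and Sang (2019). The residual is the generalized residual of Gourieroux et al. (1987). Locating a convex minimizer inside a small ball is classical (Hjort & Pollard, 1993).

The argument also shows that the printed separation condition is slightly too weak. We determine the exact condition, which is weaker than the inequality used in the original proof.

Section 2 sets out the model. Section 3 gives the conditions and results, Section 4 gives a counterexample to the uncorrected statement, and Section 5 concludes. The proofs are in the Appendix.

## 2. Model and method

### 2.1. Model setting

Let $X=(x_{ij})$ be a fixed $n\times p$ matrix with rows $x_i^\top$ and columns $X_j$. We observe
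$$y_i=\max\{\mu_i^*+x_i^\top\beta^*+\sigma^*e_i,\,0\},\qquad i=1,\dots,n,$$
where the $e_i$ are independent $N(0,1)$ variables. Put $d_i=I(y_i>0)$. Olsen's parameter is $\Theta=(\alpha,\delta,\gamma)=(\mu/\sigma,\beta/\sigma,1/\sigma)$, with $\gamma>0$, and a star marks a true value.

The subjects form groups $\mathcal G_1,\dots,\mathcal G_K$, with $\alpha_i^*=\tau_k^*$ for $i\in\mathcal G_k$. Write
$$\mathcal A=\{j:\delta_j^*\ne0\},\qquad s=|\mathcal A|,\qquad b_n=\min_{k\ne l}|\tau_k^*-\tau_l^*|.$$
All of these may depend on $n$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Up to a constant, the average negative log-likelihood is $\ell_n(\Theta)=n^{-1}\sum_i f_i(\alpha_i+x_i^\top\delta,\gamma)$, where
$$f_i(m,\gamma)=d_i\left\{\tfrac12(\gamma y_i-m)^2-\log\gamma\right\}-(1-d_i)\log\Phi(-m).$$
The derivative of $-\log\Phi(-m)$ is $h(m)=\varphi(m)/\Phi(-m)$. For $U\sim N(0,1)$, direct calculation gives
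$$h(m)=E(U\mid U>m),\qquad h'(m)=h(m)\{h(m)-m\}=1-\operatorname{Var}(U\mid U>m).$$
Together with $h(0)<1$ and $h''=h'(2h-m)-h$, this yields
$$0<h'<1,\qquad 0<h(m)\le1+|m|,\qquad |h''(m)|\le4(1+|m|).\tag{1}$$
In particular, $\ell_n$ is convex.

### 2.2. Method

The penalized loss is
$$Q(\Theta)=\ell_n(\Theta)+\sum_{j=1}^pP_{\lambda_1}(|\delta_j|)+\sum_{i<j}P_{\lambda_2}(|\alpha_i-\alpha_j|).\tag{2}$$
Let $\mathcal M$ be the set of $\Theta$ for which $\alpha$ is constant on each group and $\delta_j=0$ for $j\notin\mathcal A$. The oracle estimator $\widehat\Theta^{\rm or}$ is the minimizer of $\ell_n$ on $\mathcal M$.

We use the coordinates $\Xi=(\tau,\delta_{\mathcal A},\gamma)$ on $\mathcal M$. Let $\tilde x_i$ consist of the $K$ group indicators of subject $i$ followed by $(x_{ij})_{j\in\mathcal A}$, and put $m_i(\Xi)=\tilde x_i^\top(\tau,\delta_{\mathcal A})$. The restriction of $\ell_n$ to $\mathcal M$ is
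$$F(\Xi)=\frac1n\sum_{i=1}^n f_i(m_i(\Xi),\gamma),$$
and we denote its minimizer by $\widehat\Xi=(\widehat\tau,\widehat\delta_{\mathcal A},\widehat\gamma)$. Define
$$S=\nabla F(\Xi^*),\qquad H=\nabla^2F(\Xi^*),\qquad J=EH.$$
The Gaussian tails permit differentiation under the integral sign, so the usual likelihood identities $ES=0$ and $\operatorname{Cov}(S)=J/n$ hold.

## 3. Theoretical properties

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, or of the entries of a matrix or array. The constant $C$ does not depend on $n$ and may change between occurrences. We write $u_n\gg v_n$ if $v_n/u_n\to0$, and set $\phi_n=(\log n)^{-1/2}$ and $\lambda_0=\min(\lambda_1,\lambda_2)$.

### 3.1. Technical conditions

Let $C_1,a,c,\kappa$ be fixed positive constants.

**(A1)** $\|X_j\|\le\sqrt n$ for all $j$, $|x_{ij}|\le C_1s$ for all $i$ and all $j\in\mathcal A$, and $\log p=O(n/\log n)$.

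**(A2)** $P_\lambda$ is nondecreasing and concave on $[0,\infty)$ and constant on $[a\lambda,\infty)$, with $P_\lambda(0)=0$ and $P_\lambda'(0+)=\lambda$.

**(A3)** $\sigma^*\le c$, and $J\succeq\kappa I$ for all large $n$.

**(A4)** $K\ge2$, $\lambda_0\gg\phi_n$, $\min_{j\in\mathcal A}|\delta_j^*|>(a+1)\lambda_1$, and $b_n>a\lambda_2$.

These conditions follow from the hypotheses of Theorem 4.2 of Zhang et al. (2024), as we now check.

- Their (C1) requires $\|X_j\|=\sqrt n$ and $\|X\|_\infty\le C_1s$. Here $\|X\|_\infty$ is the largest absolute row sum, as in Ma and Huang (2017) and as used in their proof. Hence $np=\sum_{i,j}x_{ij}^2\le nC_1^2s^2$. Invertibility of $H$ forces $s\le n$, and (A1) follows.
- Their (C2) contains (A2), and the tail bound in their (C3) gives $\sigma^*\le c$.
- They assume that $H^{-1}$ has a limit $\Sigma$ with bounded largest eigenvalue. Then, for some $\kappa>0$, we have $H\succeq2\kappa I$ with probability tending to one. Since $H\succeq0$ always, $J\succeq\kappa I$ for large $n$.
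- Condition (A4) lists the remaining assumptions of their theorem.

We do not need their (C4), their upper bounds on $\alpha^*,\delta^*,\gamma^*$, or the existence of a limit $\Sigma$. Moreover, (A1) allows $p$ to be far larger than $n$, whereas their (C1) forces $p\le C_1^2s^2$.

### 3.2. Theoretical results

The first theorem collects what we need about the oracle estimator. It takes the place of Theorem 4.1 of Zhang et al. (2024), whose explicit tail probability we neither use nor claim.

**Theorem 3.1.** *Assume (A1), (A3) and (A4). With probability tending to one, the oracle estimator exists, is unique, and satisfies*
$$\|\widehat\Xi-\Xi^*\|\le n^{-1/3},\qquad \|\nabla\ell_n(\widehat\Theta^{\rm or})\|_\infty\le\lambda_0/2.\tag{3}$$
*In addition,*
$$\|\widehat\Xi-\Xi^*+J^{-1}S\|=o_p(n^{-1/2}),\qquad \|\widehat\tau-\tau^*\|=O_p(n^{-1/2}).\tag{4}$$

Let $t_n$ be the smallest $t$ such that $P_{\lambda_2}$ is constant on $[t,\infty)$. Under (A2) we have $0<t_n\le a\lambda_2$. For SCAD or MCP with concavity parameter $a$, we have $t_n=a\lambda_2$.

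**Theorem 3.2.** *Assume (A1)–(A4) and*
$$\sqrt n\,(b_n-t_n)\to\infty.\tag{5}$$
*Then, with probability tending to one, $\widehat\Theta^{\rm or}$ is a strict local minimizer of $Q$.*

Thus one can select a local minimizer $\widehat\Theta(\lambda_1,\lambda_2)$ with $P\{\widehat\Theta(\lambda_1,\lambda_2)=\widehat\Theta^{\rm or}\}\to1$, which is the conclusion of Zhang et al. (2024).

Condition (5) is absent from their statement. However, Step (i) of their proof uses $b_n-2\phi_n>a\lambda_2$, which does not follow from $b_n>a\lambda_2$ and is stronger than (5). Condition (5) also holds automatically under (A4) if $t_n\le a_0\lambda_2$ for a constant $a_0<a$. The next result shows that (5) excludes only cases in which the conclusion is false.

**Proposition 3.3.** *Assume (A1)–(A4). If $\sqrt n(b_n-t_n)\le M$ along a subsequence, for some constant $M>0$, then along that subsequence*
$$\limsup P(\widehat\Theta^{\rm or}\text{ is a local minimizer of }Q)\le\Phi(M/2)<1.$$

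## 4. An example

The hypotheses printed by Zhang et al. (2024) do allow (5) to fail. Take $K=2$, $\mathcal A=\{1\}$ and any fixed $p$, with all $x_{ij}=\pm1$. Let the pair formed by the group of $i$ and $x_{i1}$ run periodically through $\{1,2\}\times\{-1,1\}$. Use SCAD or MCP with parameter $a$, and set
$$\tau^*=(0,1),\qquad \delta_1^*=\gamma^*=1,\qquad \lambda_1=\frac1{a+2},\qquad \lambda_2=\frac{1-n^{-1}}a.$$

Their (C1)–(C3) and our (A4) hold by inspection. The censored fraction has a limit in $(0,1)$, so the lower bounds in their (C4) tend to zero and (C4) holds too. By the law of large numbers, $H$ converges to a matrix $J_\infty$. For nonzero $u=(u_1,u_2)\in\mathbb R^3\times\mathbb R$,
$$u^\top J_\infty u\ge\frac14\sum_{i=1}^4E\left[d_i\{(u_2y_i-\tilde x_i^\top u_1)^2+u_2^2\}\right]>0,$$
because $\tilde x_1,\dots,\tilde x_4$ span $\mathbb R^3$. So $\Sigma=J_\infty^{-1}$ exists, and all of their hypotheses are met.

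Yet $b_n-t_n=1/n$, so Proposition 3.3 applies with every $M>0$. The probability that the oracle estimator is a local minimizer has limit superior at most $1/2$.

## 5. Conclusion

Under (A1)–(A4), the oracle estimator is a local minimizer of (2) with probability tending to one if and only if (5) holds. The proof needs a rate for the oracle estimator, a gradient bound at that one point, and convexity of the loss.

Like the original theorem, the result concerns a local minimizer and does not say which minimizer an algorithm will find. The proof also shows that the hypotheses confine the model to boundedly many groups and $s=o(\log n)$. Larger models would require weaker tuning or information conditions.

## Appendix

### A.1 Proof of Theorem 3.1

Write $m_i^*=m_i(\Xi^*)$, so that $\gamma^*y_i=\max\{m_i^*+e_i,0\}$ and $P(d_i=0)=\Phi(-m_i^*)$.

**Step (i): the size of the model.** Differentiating $t\mapsto F(t\Xi^*)$ twice at $t=1$ and taking expectations gives
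$$\kappa\|\Xi^*\|^2\le\frac1n\sum_iE\left\{d_i(e_i^2+1)+(1-d_i)m_i^{*2}h'(m_i^*)\right\}\le2+\sup_m\,m^2\varphi(m)\{h(m)-m\}.$$
The supremum is finite by (1). Hence $\|\Xi^*\|\le C$, and (A4) gives $s\le C/\lambda_1^2=o(\log n)$. Since $h'<1$, we also have $\kappa\le J_{kk}\le|\mathcal G_k|/n$ for $k\le K$. Summing over $k$ gives $K\le1/\kappa$.

**Step (ii): the oracle estimator.** Let $B$ be the closed ball of radius $n^{-1/3}$ about $\Xi^*$, and take $n$ large. By Step (i), (A1) and (A3), on $B$ we have
$$C^{-1}\le\gamma\le C,\qquad \|\tilde x_i\|+|m_i(\Xi)|\le C\log^2n,\qquad y_i\le C(\log^2n+|e_i|).$$
For such $\gamma$, (1) bounds the partial derivatives of $f_i$ of orders one to three by $C(1+|m|+y_i)^2$. By the chain rule, the first three derivative arrays of $\Xi\mapsto f_i(m_i(\Xi),\gamma)$ have norm at most
$$W_i=C(\log n)^{10}(1+e_i^2)\qquad\text{on }B.$$

Both $S$ and $H-J$ are averages of independent centred terms. By Chebyshev's inequality, their norms are $O_p\{n^{-1/2}(\log n)^{10}\}$. Also, $\|\nabla^2F-H\|\le n^{-1/3}\cdot n^{-1}\sum_iW_i$ on $B$. Therefore
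$$\|S\|=o_p(n^{-1/3}),\qquad \sup_B\|\nabla^2F-J\|=o_p(n^{-1/6}).$$
Integrating the Hessian gives, uniformly for $\|u\|\le n^{-1/3}$,
$$\nabla F(\Xi^*+u)=S+Ju+o_p(n^{-1/2}).\tag{6}$$

With probability tending to one, $F$ is thus strictly convex on $B$, and
$$u^\top\nabla F(\Xi^*+u)\ge n^{-2/3}\{\kappa-o_p(1)\}>0\qquad\text{whenever }\|u\|=n^{-1/3}.$$
The minimizer of $F$ over $B$ is then interior. By convexity it is the unique global minimizer, which proves the first part of (3).

Setting (6) equal to zero gives the first part of (4). The second follows because $J^{-1}S$ has mean zero and covariance $J^{-1}/n\preceq I/(\kappa n)$, and $K\le1/\kappa$.

**Step (iii): the gradient.** Define the residuals
$$r_i(\Xi)=-\partial_mf_i=d_i\{\gamma y_i-m_i(\Xi)\}-(1-d_i)h(m_i(\Xi)),$$
and put $\widehat r=r(\widehat\Xi)$ and $r^*=r(\Xi^*)$. The $\gamma$-coordinate of $\nabla\ell_n(\widehat\Theta^{\rm or})$ is zero. Every other coordinate equals $-v^\top\widehat r/n$, where $v$ is a standard basis vector of $\mathbb R^n$ or a column of $X$. These are $n+p$ fixed vectors, each of norm at most $\sqrt n$.

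Since $E(e_i\mid e_i\le-m_i^*)=-h(m_i^*)$, we have $r_i^*=E(e_i\mid y_i)$. Jensen's inequality therefore gives
$$E\exp(tv^\top r^*)\le E\exp(tv^\top e)\le\exp(nt^2/2),\qquad t\in\mathbb R.$$
By the Chernoff and union bounds,
$$P\left(\max_v|v^\top r^*|/n>\lambda_0/4\right)\le2(n+p)\exp(-n\lambda_0^2/32)\to0,$$
because $n\lambda_0^2\gg n/\log n$.

Finally, $0<h'<1$ gives $|\widehat r_i-r_i^*|\le n^{-1/3}(\|\tilde x_i\|+y_i)$ when $\widehat\Xi\in B$. By the Cauchy–Schwarz inequality,
$$\max_v|v^\top(\widehat r-r^*)|/n\le\|\widehat r-r^*\|/\sqrt n=O_p(n^{-1/3}\log^2n)=o_p(\lambda_0).$$
The last two displays prove the second part of (3). ∎

### A.2 Proof of Theorem 3.2

By Theorem 3.1, (A4) and (5), with probability tending to one the oracle estimator is unique, (3) holds, and
$$|\widehat\delta_j|>a\lambda_1\quad(j\in\mathcal A),\qquad |\widehat\tau_k-\widehat\tau_l|>t_n\quad(k\ne l).\tag{7}$$
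Fix a sample with these properties, and choose a reference subject $i_k$ in each group. Given $\Theta$, form $\Theta^0\in\mathcal M$ by replacing $\alpha_i$ with $\alpha_{i_k}$ for $i\in\mathcal G_k$, and $\delta_j$ with zero for $j\notin\mathcal A$. Put
$$D=\|\Theta-\Theta^0\|_1=\sum_{k=1}^K\sum_{i\in\mathcal G_k}|\alpha_i-\alpha_{i_k}|+\sum_{j\notin\mathcal A}|\delta_j|.$$

Because $\widehat\Theta^{\rm or}$ minimizes $\ell_n$ on $\mathcal M$, the gradient there is orthogonal to $\Theta^0-\widehat\Theta^{\rm or}$. Convexity and (3) give
$$\ell_n(\Theta)-\ell_n(\widehat\Theta^{\rm or})\ge\nabla\ell_n(\widehat\Theta^{\rm or})^\top(\Theta-\Theta^0)\ge-\tfrac12\lambda_0D.$$

Now let $\Theta$ be close to $\widehat\Theta^{\rm or}$. By (7), the penalty terms for active covariates and for pairs in different groups are unchanged. All other penalty terms are nonnegative and vanish at $\widehat\Theta^{\rm or}$. Each nonzero summand $t$ of $D$ is the argument of its own such term, and by (A2) that term is at least $\frac34\lambda_0t$ when $t$ is small. Hence, on a neighbourhood of $\widehat\Theta^{\rm or}$,
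$$Q(\Theta)-Q(\widehat\Theta^{\rm or})\ge\tfrac34\lambda_0D-\tfrac12\lambda_0D=\tfrac14\lambda_0D.$$

The right side is positive unless $\Theta\in\mathcal M$. For $\Theta\in\mathcal M$ in this neighbourhood, the left side equals $\ell_n(\Theta)-\ell_n(\widehat\Theta^{\rm or})$, which by uniqueness is positive unless $\Theta=\widehat\Theta^{\rm or}$. ∎

### A.3 Proof of Proposition 3.3

Work along the given subsequence. Choose $k,l$ with $\tau_k^*-\tau_l^*=b_n$, and put $g=\widehat\tau_k-\widehat\tau_l$. Let $z$ be the vector with $z^\top\Xi=\tau_k-\tau_l$, and set $\omega^2=z^\top J^{-1}z$.

The groups are disjoint, so $J_{kl}=0$ and $z^\top Jz=J_{kk}+J_{ll}\le1$. The Cauchy–Schwarz inequality gives $4=\|z\|^4\le(z^\top Jz)\,\omega^2$, so $\omega\ge2$.

The variable $z^\top J^{-1}S$ has variance $\omega^2/n$. It is an average of independent centred terms bounded by $CW_i$, whose third absolute moments are $O\{(\log n)^{30}\}$. Lyapunov's central limit theorem and (4) give
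$$\sqrt n\,(g-b_n)/\omega\xrightarrow{d}N(0,1).$$
Also, $g>0$ with probability tending to one, by (3) and $b_n>a\lambda_2\gg n^{-1/3}$. Since $t_n\ge b_n-M/\sqrt n$ and $\omega\ge2$,
$$\liminf P(0<g<t_n)\ge\Phi(-M/2).$$

On this event, replace $\widehat\alpha^{\rm or}$ by $(1-\varepsilon)\widehat\alpha^{\rm or}$ for small $\varepsilon>0$. The new point lies in $\mathcal M$, so the loss changes by $o(\varepsilon)$. No penalty term increases. By concavity, the term for any pair drawn from $\mathcal G_k$ and $\mathcal G_l$ decreases by at least
$$\varepsilon g\,\frac{P_{\lambda_2}(t_n)-P_{\lambda_2}(g)}{t_n-g}.$$
The coefficient of $\varepsilon$ is positive by the minimality of $t_n$. Thus $Q$ strictly decreases for all small $\varepsilon$, and $\widehat\Theta^{\rm or}$ is not a local minimizer. ∎
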